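\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\BH}{BH}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Matrices over the third roots of unity near Barba's determinant bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix of order $n\equiv 1\pmod 3$ over the third roots of unity has determinant at most $\sqrt{2n-1}\,(n-1)^{(n-1)/2}$ in absolute value. This is Nuñez Ponasso's extension of Barba's bound. It was known to be attained for $n=1,4,7,10,13$, while the best known infinite family reaches $1/\sqrt2\approx 70.7\%$ of it in the limit. We show that the bound is attained at $n=25$. We then construct matrices of every order $n=24\cdot 23^{2d}+1$ whose determinants exceed $97\%$ of the bound, the ratio tending to $9\sqrt3/16\approx 97.4\%$. It follows that the limit superior of the ratio of the maximal determinant to Hadamard's bound takes three different values on the three congruence classes modulo $3$.
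\end{abstract}

\section{Introduction}

Let $\mu_\ell$ be the set of complex $\ell$-th roots of unity, and let $\gamma_\ell(n)$ be the largest absolute value of the determinant of an $n\times n$ matrix over $\mu_\ell$. Hadamard's inequality \cite{Hadamard} gives $\gamma_\ell(n)\le n^{n/2}$. Equality requires a matrix $H$ over $\mu_\ell$ with $HH^*=nI_n$, called a \textit{Butson-type Hadamard matrix}, or a $\BH(n,\ell)$. We write $J_n$ for the all-ones matrix, $\one_n$ for the all-ones column vector, and $\omega=e^{2\pi i/3}$.

For $\pm1$ matrices of odd order, Barba \cite{Barba} replaced Hadamard's bound with
\begin{equation}
b(n):=\sqrt{2n-1}\,(n-1)^{(n-1)/2}\sim\sqrt{2/e}\;n^{n/2}.
\end{equation}
Cohn \cite{Cohn} extended this to $\mu_4$, and Nuñez Ponasso extended it to $\mu_3$.

\begin{definition}
A square matrix $B$ of order $n$ over $\mu_\ell$ is a \textit{Barba matrix} if $BB^*=(n-1)I_n+J_n$.
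\end{definition}

\begin{theorem}[Nuñez Ponasso; Section 2.1 of \cite{NP}]\label{thm-upper}
If $n>2$ is not a multiple of $3$, then $\gamma_3(n)\le b(n)$. Equality holds if and only if there is a Barba matrix of order $n$ over $\mu_3$, and this forces $n\equiv1\pmod 3$.
\end{theorem}

Over $\mu_2$ and $\mu_4$ the bound $b(n)$ is attained infinitely often; see \cite{Brouwer} and Section 5 of \cite{NP}. Much less is known over $\mu_3$. Barba matrices of orders $4,7,10$ and $13$ are given in \cite{NP}, and we know of no larger example in the literature. For large orders, the best lower bound we know of is the one in Section 2.2 of \cite{NP}. It borders a Bush-type $\BH(N,3)$ to obtain
\begin{equation}\label{eq-old}
\gamma_3(N+1)\ge(\sqrt N+1)N^{N/2}\sim b(N+1)/\sqrt2 .
\end{equation}
Later work concerns the other two congruence classes. Munemasa and Nuñez Ponasso \cite{MNP} lowered the bound of Theorem \ref{thm-upper} by a factor of about $0.86$ for large $n\equiv2\pmod3$. Dong, Ó Catháin and Wang \cite{DOW} determined $\gamma_3(15)$ and studied general orders divisible by $3$.

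The lower bound \eqref{eq-old} leaves room for an improvement like that of \cite{MNP} at orders $n\equiv1\pmod 3$. In this paper we show that at most $2.6\%$ can be gained there by lowering the constant in Theorem \ref{thm-upper}.

\begin{theorem}\label{thm-main}
There is a Barba matrix of order $25$ over $\mu_3$, so $\gamma_3(25)=7\cdot24^{12}$. Furthermore, if $d\ge0$ is an integer, $k=(-23)^d$ and $n=24k^2+1$, then
\begin{equation}
\gamma_3(n)\ \ge\ \frac{|27k+1|}{4}\,(n-1)^{(n-1)/2}\ >\ 0.97\,b(n).
\end{equation}
The ratio of the middle term to $b(n)$ tends to $9\sqrt3/16=0.9742\ldots$ as $d\to\infty$.
\end{theorem}

We do not decide whether $9\sqrt3/16$ can be replaced by $1$, nor whether there are infinitely many Barba matrices over $\mu_3$. The paper is organized as follows.

\begin{itemize}
\item[--] In Section \ref{sec-general} we work over $\mu_\ell$ for arbitrary $\ell$. Given a prime power $q$, a $\BH(q+1,\ell)$ and a Barba matrix of order $q+2$, we construct an infinite family of matrices and compute their determinants exactly.
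\item[--] In Section \ref{sec-25} we construct a Barba matrix of order $25$ over $\mu_3$ from the quartic cyclotomic classes of $\F_{25}$.
\item[--] In Section \ref{sec-third} we prove Theorem \ref{thm-main} and compare the three congruence classes modulo $3$.
\end{itemize}

\section{General lower bounds}\label{sec-general}

The bound \eqref{eq-old} cannot be improved by choosing a different Hadamard matrix or a different border. Indeed, if $HH^*=NI_N$ and all entries of $a$, $u$ and $v$ have modulus $1$, then the Cauchy--Schwarz inequality gives
\begin{equation}
\left|\det\begin{bmatrix}a&v^\intercal\\u&H\end{bmatrix}\right|
=N^{N/2}\,|a-v^\intercal H^{-1}u|\le(\sqrt N+1)N^{N/2}.
\end{equation}
We will border a matrix that is not Hadamard. Its singular values will be $\sqrt N$ with at most two exceptions. In our main example one of these is close to $\sqrt{2N}$ and the other is small, and the border compensates for the small one.

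\subsection{A family of blocks}

Throughout this section $q$ is a prime power, $r=q+1$, and we assume that a $\BH(r,\ell)$ exists. Scale its rows and columns so that the first row and column consist of ones, and delete these. The remaining matrix $C$, which we index by $\F_q$, satisfies $CC^*=C^*C=rI_q-J_q$ and $CJ_q=J_qC=-J_q$. Putting $E=I_q-J_q/q$ and $C_0=C+J_q/q$, we have
\begin{equation}\label{eq-core}
C_0=EC_0E,\qquad C_0C_0^*=C_0^*C_0=rE.
\end{equation}

We will use $C$ to build $r$ matrices of order $q^{2d}$ which are mutually orthogonal except on the constant vectors. Blocks of this kind have long been used to construct Hadamard matrices. For $d=1$ they are analogues of the regular sets of matrices of Seberry and Whiteman \cite{SW}. The use of lines over a local ring for $d>1$ follows the difference set construction of Arasu, Davis, Jedwab and Sehgal \cite{ADJS}; see \cite{DJM,deLauney} for related constructions of generalized Hadamard matrices. We give a full proof of the version we need, in which $C$ is not assumed to be developed over a group.

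Let $R_d=\F_q[t]/(t^d)$, and write its elements as $\xi=\xi_0+\xi_1t+\dots+\xi_{d-1}t^{d-1}$. For any two points $p=(x,y)$ and $p'=(x',y')$ of $R_d^2$ there is a unique pair $(\xi,\xi')\in R_d^2$ such that
\begin{equation}\label{eq-lines}
x=\xi+t(\xi-\xi')y,\qquad x'=\xi'+t(\xi-\xi')y'.
\end{equation}
To see this, subtract the equations to get $x-x'=(\xi-\xi')(1+t(y-y'))$. The second factor is a unit, so $\xi-\xi'$ must be $\delta:=(x-x')/(1+t(y-y'))$. The only candidate is then $\xi=x-t\delta y$, $\xi'=x'-t\delta y'$, and it is a solution.

\begin{definition}
Let $A^{(d)}$ be the matrix over $\mu_\ell$, indexed by $R_d^2$, with entries
\begin{equation}\label{eq-A}
A^{(d)}(p,p')=\prod_{j=0}^{d-1}C(\xi_j,\xi'_j),
\end{equation}
where $(\xi,\xi')$ is determined by \eqref{eq-lines}. For $d=0$ we have $R_0=\{0\}$ and $A^{(0)}=[1]$.
\end{definition}

Fix a non-trivial additive character $\psi$ of $\F_q$. For $d\ge1$, the additive characters of $R_d^2$ are
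\begin{equation}
\chi_{\alpha,\beta}(x,y)=\psi\big((\alpha x+\beta y)_{d-1}\big),\qquad(\alpha,\beta)\in R_d^2 .
\end{equation}
They are pairwise distinct, and hence orthogonal. Let $U^{(d)}$ be the span of those with $\alpha\ne0$ and $\beta\in t\alpha R_d$, and let $U^{(0)}=0$. We denote by $P_U$ the orthogonal projection onto a subspace $U$.

\begin{lemma}\label{lem-block}
For every $d\ge0$, the matrix $Y^{(d)}:=A^{(d)}-(-q)^{-d}J_{q^{2d}}$ satisfies
\begin{equation}
Y^{(d)}(Y^{(d)})^*=(Y^{(d)})^*Y^{(d)}=rq^{2d}P_{U^{(d)}}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=0$ is trivial, so let $d\ge1$. Let $\Pi$ be the $(0,1)$-matrix which pulls back functions along the reduction map $R_d^2\to R_{d-1}^2$, so that $\Pi^\intercal\Pi=q^2I$. The pull-back of $\chi_{\alpha,\beta}$ is $\chi_{t\alpha,t\beta}$. Therefore we have an orthogonal decomposition
\begin{equation}\label{eq-U}
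U^{(d)}=T\oplus\Pi U^{(d-1)},\qquad
T:=\operatorname{span}\{\chi_{\alpha,\beta}:\alpha\in R_d^\times,\ \beta\in tR_d\}.
\end{equation}

Let $S\subset R_d$ be the set of elements $\eta$ with $\eta_{d-1}=0$. For $\eta\in S$ and $m\in tR_d$, let $L_{\eta,m}$ be the $q^{2d}\times q$ matrix whose column indexed by $c\in\F_q$ is the indicator vector of the line
\[
\{(x,y)\in R_d^2:\ x-my=\eta+ct^{d-1}\}.
\]
Each line has $q^d$ points, and distinct lines with the same $m$ are disjoint.

Fix $m$. As $\eta$ varies, the column spaces of the matrices $L_{\eta,m}E$ have disjoint supports. Their sum consists of the functions $g(x-my)$ for which $g$ sums to zero on every coset of $t^{d-1}R_d$. This space is the span of the characters $\chi_{\alpha,-\alpha m}$ with $\alpha\in R_d^\times$. As $m$ runs over $tR_d$, these sets of characters partition the basis of $T$ given in \eqref{eq-U}. Hence
\begin{equation}\label{eq-orth}
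EL_{\eta,m}^\intercal L_{\tilde\eta,\tilde m}E=
\begin{cases}q^dE&\text{if }(\eta,m)=(\tilde\eta,\tilde m),\\0&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad
\sum_{\eta,m}L_{\eta,m}EL_{\eta,m}^\intercal=q^dP_T .
\end{equation}

Now write $\xi=\eta+ct^{d-1}$ and $\xi'=\eta'+c't^{d-1}$ with $\eta,\eta'\in S$, and put $m=t(\eta-\eta')=t(\xi-\xi')$. Then \eqref{eq-lines} says that $L_{\eta,m}(p,c)=L_{\eta',m}(p',c')=1$. The solution of \eqref{eq-lines} is also compatible with reduction modulo $t^{d-1}$. So, substituting $C=C_0-J_q/q$ in the last factor of \eqref{eq-A}, we find
\begin{equation}
A^{(d)}=D-\frac1q\,\Pi A^{(d-1)}\Pi^\intercal,\qquad
D:=\sum_{\eta,\eta'\in S}\Big(\prod_{j=0}^{d-2}C(\eta_j,\eta'_j)\Big)
L_{\eta,\,t(\eta-\eta')}\,C_0\,L_{\eta',\,t(\eta-\eta')}^\intercal .
\end{equation}
The coefficients in this sum have modulus $1$. Both $(\eta,\eta')\mapsto(\eta,t(\eta-\eta'))$ and $(\eta,\eta')\mapsto(\eta',t(\eta-\eta'))$ are bijections from $S\times S$ to $S\times tR_d$. By \eqref{eq-core} and \eqref{eq-orth}, it follows that $DD^*=D^*D=rq^{2d}P_T$.

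Since $\Pi J\Pi^\intercal=J$, we have $Y^{(d)}=D-D'$, where $D'=q^{-1}\Pi Y^{(d-1)}\Pi^\intercal$. The induction hypothesis gives
\[
D'D'^*=D'^*D'=rq^{2d-2}\,\Pi P_{U^{(d-1)}}\Pi^\intercal=rq^{2d}P_{\Pi U^{(d-1)}} .
\]
The spaces $T$ and $\Pi U^{(d-1)}$ are orthogonal, so $DD'^*=D^*D'=0$. The result now follows from \eqref{eq-U}.
\end{proof}

\begin{corollary}\label{cor-blocks}
Let $d\ge0$ and $k=(-q)^d$. There are matrices $A_0,\dots,A_q$ of order $k^2$ over $\mu_\ell$, and an orthogonal decomposition $\C^{k^2}=\C\one\oplus U_0\oplus\dots\oplus U_q$, such that $Y_j:=A_j-k^{-1}J_{k^2}$ satisfies
\begin{equation}
Y_jY_j^*=Y_j^*Y_j=rk^2P_{U_j}\qquad(0\le j\le q).
\end{equation}
\end{corollary}

\begin{proof}
The case $d=0$ is trivial, so let $d\ge 1$. Regard a non-zero $(\alpha,\beta)\in R_d^2$ as a polynomial in $t$ with coefficients in $\F_q^2$. Call the subspace of $\F_q^2$ spanned by its lowest non-zero coefficient its \textit{direction}. There are $q+1$ directions $\lambda_0,\dots,\lambda_q$. Let $U_j$ be the span of the characters $\chi_{\alpha,\beta}$ with direction $\lambda_j$. This gives the orthogonal decomposition. Notice that $U^{(d)}$ is the space belonging to the direction of $(1,0)$.

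Choose $g_j\in\mathrm{GL}_2(\F_q)$ with first row in $\lambda_j$. Viewing points as column vectors, put $A_j(p,p')=A^{(d)}(g_jp,g_jp')$. Since $\chi_{\alpha,\beta}(g_jp)=\chi_{(\alpha,\beta)g_j}(p)$, this relabelling of the points carries $U^{(d)}$ to $U_j$. The result follows from Lemma \ref{lem-block}.
\end{proof}

\subsection{A general determinantal lower bound}

Substituting such blocks into an Hadamard matrix gives a larger Hadamard matrix. We substitute them into an arbitrary matrix, whose failure of orthogonality is then inherited exactly.

\begin{proposition}\label{prop-inflate}
Let $F$ be any matrix of order $r$ over $\mu_\ell$. Let $d\ge0$, $k=(-q)^d$, $N=rk^2$, and let $Z=k^{-1}I_r\otimes\one_{k^2}$, so that $Z^*Z=I_r$. Then the block matrix $X=[F_{ij}A_{i+j}]_{i,j}$, with subscripts modulo $r$, has order $N$ and entries in $\mu_\ell$. It satisfies
\begin{equation}\label{eq-X}
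X=kZFZ^*+Y,\qquad\text{where}\qquad YY^*=Y^*Y=N(I_N-ZZ^*).
\end{equation}
In particular, $XX^*=NI_N+(FF^*-rI_r)\otimes J_{k^2}$.
\end{proposition}

\begin{proof}
We have $kZFZ^*=k^{-1}F\otimes J_{k^2}$, so $Y=[F_{ij}Y_{i+j}]_{i,j}$. Corollary \ref{cor-blocks} implies that $Y_j=P_{U_j}Y_jP_{U_j}$, and therefore $Y_jY_{j'}^*=Y_j^*Y_{j'}=0$ for $j\ne j'$. Thus the off-diagonal blocks of $YY^*$ and $Y^*Y$ vanish. Each diagonal block equals $N\sum_jP_{U_j}=N(I_{k^2}-k^{-2}J_{k^2})$. This proves \eqref{eq-X}, and the last assertion follows because $YZ=0$.
\end{proof}

\begin{theorem}\label{thm-general}
Let $q$ be a prime power. Suppose that there exist a $\BH(q+1,\ell)$ and a Barba matrix $B$ of order $q+2$ over $\mu_\ell$. Let $a$ be an entry of $B$, and let $s$ be the sum of the column containing it. Then for every $d\ge0$, with $k=(-q)^d$ and $N=(q+1)k^2$, there is a matrix $M$ of order $N+1$ over $\mu_\ell$ such that
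\begin{equation}\label{eq-det}
|\det M|=\frac{|k(qs+a)+s-a|}{q+1}\;N^{N/2}.
\end{equation}
As $d\to\infty$, the ratio $|\det M|/b(N+1)$ tends to
\begin{equation}\label{eq-R}
\mathrm{R}=\frac{|qs+a|}{\sqrt{2(q+1)^3}} .
\end{equation}
\end{theorem}

\begin{proof}
Permuting rows and columns preserves the Barba property, so we may assume that $a$ is the top left entry of $B$. Write
\begin{equation}
B=\begin{bmatrix}a&v^\intercal\\u&F\end{bmatrix},\qquad\text{and let}\qquad
M=\begin{bmatrix}a&(v\otimes\one_{k^2})^\intercal\\u\otimes\one_{k^2}&X\end{bmatrix},
\end{equation}
where $X$ is obtained from $F$ by Proposition \ref{prop-inflate}. Then $u\otimes\one_{k^2}=kZu$ and $(v\otimes\one_{k^2})^\intercal=kv^\intercal Z^*$.

Extend the columns of $Z$ to an orthonormal basis of $\C^N$. By \eqref{eq-X}, this makes $M$ unitarily similar to the direct sum of
\[
\begin{bmatrix}a&kv^\intercal\\ku&kF\end{bmatrix}=k\begin{bmatrix}a/k&v^\intercal\\u&F\end{bmatrix}
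\]
and $\sqrt N$ times a unitary matrix of order $N-r$. The matrix on the right differs from $B$ only in its top left entry, whose cofactor is $(B^{-1})_{11}\det B$. Using $|\det B|=\sqrt{2r+1}\,r^{r/2}$ and $N=rk^2$, we obtain
\begin{equation}\label{eq-cofactor}
\begin{split}
|\det M|&=N^{(N-r)/2}\,|k|^{r+1}\,|\det B|\,\big|1+(a/k-a)(B^{-1})_{11}\big|\\
&=N^{N/2}\sqrt{2r+1}\;\big|k+(1-k)\,a\,(B^{-1})_{11}\big| .
\end{split}
\end{equation}
It remains to compute $(B^{-1})_{11}$. From $BB^*=rI_{r+1}+J_{r+1}$ we get
\[
B^{-1}=\frac1r\,B^*\Big(I_{r+1}-\frac{1}{2r+1}J_{r+1}\Big).
\]
The top left entry of $B^{-1}B=I_{r+1}$ gives $r+1-|s|^2/(2r+1)=r$, that is, $|s|^2=2r+1$. Hence
\[
a\,(B^{-1})_{11}=\frac ar\Big(\overline a-\frac{\overline s}{2r+1}\Big)=\frac{s-a}{rs}.
\]
Substituting this in \eqref{eq-cofactor} yields $|\det M|=N^{N/2}|krs+(1-k)(s-a)|/r$, which is \eqref{eq-det}. Finally, $b(N+1)=\sqrt{2rk^2+1}\,N^{N/2}$, which gives \eqref{eq-R}.
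\end{proof}

\begin{remark}\label{rem-gram}
Since $FF^*=rI_r+J_r-uu^*$, Proposition \ref{prop-inflate} shows that the last $N$ rows of $M$ have Gram matrix $NI_N+J_N$. So $MM^*$ agrees with the Gram matrix of a Barba matrix outside its first row and column.
\end{remark}

\section{A Barba matrix of order 25 over the third roots}\label{sec-25}

Let $\Nm(z)=z^6$ and $\Tr(z)=z+z^5$ be the norm and the trace from $\F_{25}$ to $\F_5$. The sets $H_c=\{z:\Nm(z)=c\}$, for $c\in\F_5^\times$, have six elements each. They are the quartic cyclotomic classes of $\F_{25}$. Let $\zeta=e^{2\pi i/5}$. The additive characters of $\F_{25}$ are $\phi_w(z)=\zeta^{\Tr(w^5z)}$, for $w\in\F_{25}$. We begin with a standard evaluation of the Gaussian periods.

\begin{lemma}\label{lem-periods}
For $w\ne0$ and $c\in\F_5^\times$ we have $\sum_{z\in H_c}\phi_w(z)=-K(c\Nm(w))$, where
\begin{equation}
K(1)=\frac{3-\sqrt5}2,\qquad K(2)=-1-\sqrt5,\qquad K(3)=-1+\sqrt5,\qquad K(4)=\frac{3+\sqrt5}2 .
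\end{equation}
\end{lemma}

\begin{proof}
Let $\tau\in\F_5^\times$. Then $\sum_z\zeta^{\tau\Nm(z)}=1+6\cdot(-1)=-5$. Completing the square,
\[
\tau\Nm(z)+\Tr(w^5z)=\tau\Nm(z+w/\tau)-\Nm(w)/\tau .
\]
Since also $\sum_z\phi_w(z)=0$, we find
\[
\sum_{z\in H_c}\phi_w(z)=\frac15\sum_{\tau\in\F_5}\zeta^{-c\tau}\sum_{z\in\F_{25}}\zeta^{\tau\Nm(z)}\phi_w(z)
=-\sum_{\tau\in\F_5^\times}\zeta^{-c\tau-\Nm(w)/\tau}.
\]
This equals $-K(c\Nm(w))$, where $K(m)=\sum_{\tau\ne0}\zeta^{\tau+m/\tau}$ is a Kloosterman sum. Directly,
\[
K(1)=2+\zeta^2+\zeta^3,\quad K(2)=2(\zeta^2+\zeta^3),\quad K(3)=2(\zeta+\zeta^4),\quad K(4)=2+\zeta+\zeta^4 .
\]
The stated values follow from $\zeta+\zeta^4=(-1+\sqrt5)/2$ and $\zeta^2+\zeta^3=(-1-\sqrt5)/2$.
\end{proof}

\begin{theorem}\label{thm-25}
Define $f:\F_{25}\to\mu_3$ by $f=\omega$ on $H_2$, $f=\omega^2$ on $H_3$, and $f=1$ elsewhere. Then $B_{25}=[f(z-z')]_{z,z'}$ is a Barba matrix, and all its row and column sums equal $7$.
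\end{theorem}

\begin{proof}
The additive characters form an orthogonal basis of eigenvectors of $B_{25}$. The eigenvalues are the numbers $\hat f(w)=\sum_zf(z)\phi_w(z)$. We have $\hat f(0)=13+6\omega+6\omega^2=7$, which is the common row and column sum. For $w\ne0$, Lemma \ref{lem-periods} gives
\[
\hat f(w)=(1-\omega)x+(1-\omega^2)y,\qquad x=K(2\Nm(w)),\quad y=K(3\Nm(w)).
\]
As $x$ and $y$ are real, $|\hat f(w)|^2=3\big((x+y)^2-xy\big)$. There are two cases.
\begin{enumerate}
\item If $\Nm(w)\in\{1,4\}$, then $\{x,y\}=\{K(2),K(3)\}$, so $x+y=-2$ and $xy=-4$.
\item If $\Nm(w)\in\{2,3\}$, then $\{x,y\}=\{K(1),K(4)\}$, so $x+y=3$ and $xy=1$.
\end{enumerate}
In both cases $|\hat f(w)|^2=24$. Thus $B_{25}B_{25}^*$ acts as $49$ on $\one_{25}$ and as $24$ on its orthogonal complement. In other words, $B_{25}B_{25}^*=24I_{25}+J_{25}$.
\end{proof}

\begin{example}
Write $\F_{25}=\F_5(\sqrt2)$, so that $\Nm(x+y\sqrt2)=x^2-2y^2$. Then $f(x+y\sqrt2)=\omega^{e_{xy}}$, where
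\begin{equation}
[e_{xy}]_{x,y=0}^{4}=\begin{bmatrix}
0&2&1&1&2\\
0&0&2&2&0\\
0&1&0&0&1\\
0&1&0&0&1\\
0&0&2&2&0
\end{bmatrix}.
\end{equation}
In logarithmic form, the rows of $B_{25}$ are the $25$ two-dimensional cyclic shifts of this array. The difference of any two distinct shifts, taken modulo $3$, has nine entries $0$, eight entries $1$ and eight entries $2$.
\end{example}

\section{Lower bounds for matrices over the third roots}\label{sec-third}

We use the theorem of de Launey \cite{deLauney} that a $\BH(3\cdot2^j,3)$ exists for every $j\ge0$; see also Section 4.1 of \cite{NP}. In particular, there is a $\BH(24,3)$.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Theorems \ref{thm-upper} and \ref{thm-25} give $\gamma_3(25)=b(25)=7\cdot24^{12}$. Now apply Theorem \ref{thm-general} with $\ell=3$, $q=23$, $B=B_{25}$, $a=1$ and $s=7$. We obtain a matrix $M$ of order $n=24k^2+1$ with
\[
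|\det M|=\frac{|162k+6|}{24}\,(n-1)^{(n-1)/2}=\frac{|27k+1|}{4}\,(n-1)^{(n-1)/2}.
\]
Therefore
\[
\frac{|\det M|}{b(n)}=\frac{27+1/k}{4\sqrt{48+1/k^2}} .
\]
This ratio equals $1$ for $d=0$. For $d\ge1$ we have $|k|\ge23$, so it is at least $155/\sqrt{25393}>0.97$. Its limit is $27/(4\sqrt{48})=9\sqrt3/16$.
\end{proof}

Theorem \ref{thm-general} also applies to the Barba matrices $B_4$, $B_7$, $B_{10}$ and $B_{13}$ of Section 4.2 of \cite{NP}. The required $\BH(r,3)$ exist by de Launey's theorem for $r=3,6,12$, and the tensor square of a $\BH(3,3)$ covers $r=9$. Each of the resulting families improves on the limiting ratio $1/\sqrt2$ of \eqref{eq-old}; see Table \ref{tab-R}.

\begin{table}[ht]
\centering
\caption{Infinite families over $\mu_3$ given by Theorem \ref{thm-general}. The column labelled R gives the limiting ratio \eqref{eq-R} of the determinant to Barba's bound, rounded down.}\label{tab-R}
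\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$B$&$q$&orders&$s$&$a$&$\mathrm{R}^2$&R\\
\hline
$B_4$&$2$&$3\cdot2^{2d}+1$&$3+\omega$&$1$&$13/18$&$0.849$\\
$B_7$&$5$&$6\cdot5^{2d}+1$&$4+3\omega$&$1$&$13/16$&$0.901$\\
$B_{10}$&$8$&$9\cdot8^{2d}+1$&$1+3\omega+6\omega^2$&$\omega^2$&$427/486$&$0.937$\\
$B_{13}$&$11$&$12\cdot11^{2d}+1$&$-5$&$\omega$&$1027/1152$&$0.944$\\
$B_{25}$&$23$&$24\cdot23^{2d}+1$&$7$&$1$&$243/256$&$0.974$\\
\hline
\end{tabular}
\end{table}

To compare the congruence classes, we recall the upper bound at orders $n\equiv2\pmod3$.

\begin{theorem}[Munemasa and Nuñez Ponasso; Theorem 2 of \cite{MNP}]\label{thm-MNP}
Let $n\ge26$ with $n\equiv2\pmod3$. Write $n=n_1+n_2+n_3+n_4$, where the integers $n_i$ differ by at most $1$, and put $m_i=n-2+3n_i$. Then
\begin{equation}
\gamma_3(n)^2\le(n-2)^{n-4}\Big(1-\sum_{i=1}^4\frac{n_i}{m_i}\Big)\prod_{i=1}^4m_i .
\end{equation}
\end{theorem}

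\begin{corollary}\label{cor-classes}
For $j=0,1,2$, let $\Lambda_j$ be the limit superior of $\gamma_3(n)/n^{n/2}$ over $n\equiv j\pmod3$. Then
\begin{equation}
\Lambda_2\ \le\ \frac{\sqrt{1029}}{16e}\ <\ \frac{27}{8\sqrt{6e}}\ \le\ \Lambda_1\ \le\ \sqrt{\frac2e}\ <\ \Lambda_0=1 .
\end{equation}
In particular, $\Lambda_2<0.738$ and $0.835<\Lambda_1<0.858$.
\end{corollary}

\begin{proof}
In Theorem \ref{thm-MNP} we have $m_i/n\to7/4$ and $n_i/m_i\to1/7$. Hence
\[
\Lambda_2^2\le e^{-2}\cdot\frac37\cdot\Big(\frac74\Big)^4=\frac{1029}{256e^2}.
\]
The bounds on $\Lambda_1$ follow from Theorems \ref{thm-upper} and \ref{thm-main}, since $b(n)\sim\sqrt{2/e}\,n^{n/2}$. Finally, $\Lambda_0=1$ because a $\BH(n,3)$ exists for infinitely many $n$.
\end{proof}

The earlier bound \eqref{eq-old} gives only $\Lambda_1\ge e^{-1/2}\approx0.607$, which does not separate $\Lambda_1$ from $\Lambda_2$.

\begin{remark}
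Since $|s|^2=2r+1$, the ratio \eqref{eq-R} always satisfies $1-2/r<\mathrm{R}<1$. A larger Barba matrix satisfying the hypotheses of Theorem \ref{thm-general} may therefore raise the lower bound on $\Lambda_1$, but no single one can give $\Lambda_1=\sqrt{2/e}$ in this way. Whether this equality holds is not settled here, and neither is the existence of Barba matrices over $\mu_3$ of orders $19$ and $22$.
\end{remark}

\end{document}
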